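# On the Ability of Transformers to Recognize Shuffled Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers with only positional masking recognize Dyck-1, and they recognize shuffles of several copies of Dyck-1 just as easily. We ask whether this holds for other languages: if a Transformer can perform two tasks, can it perform them on interleaved input? We show that it cannot in general, and we settle the question for regular languages. We consider softmax Transformers of any depth, with real weights and optional regularized layer normalization, that decide with an inverse-polynomial margin. A shuffle of two or more infinite regular languages is recognized if and only if, in the minimal automaton of each language, every strongly connected component is tracked by one stateless counter. For instance, $(abba)^*$ is recognized, but the shuffle of two copies of it is not. This shuffle is definable in C-RASP, so the known compilation of C-RASP into Transformers cannot be carried out with regularized normalization, even if the margin is allowed to decay polynomially. We also show that no number of layers suffices to reset a counter, and we examine which positional encodings help.

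## 1 Introduction

Formal languages have become a standard tool for describing what Transformers (Vaswani et al., 2017) can compute. One of the earliest positive results is due to Bhattamishra et al. (2020). They showed that a Transformer with only positional masking recognizes Shuffle-Dyck, in which several bracket languages are interleaved arbitrarily. Their construction extends to *stateless* counter machines, whose updates depend only on the current symbol. They define the self-shuffle of an arbitrary language, but apply it only to Dyck-1.

For automata, shuffling costs nothing: one runs two machines side by side, and each ignores the symbols of the other. The classes of regular languages that have been associated with idealized Transformers are also closed under this operation. Softmax attention with bounded scores, however, cannot ignore a symbol. Every symbol of one task dilutes all the averages computed for the other.

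In this work, we determine exactly which regular languages survive this dilution. They are the ones assembled from stateless counters, one for each strongly connected component of the minimal automaton (Theorem 6.1). Three similar-looking languages turn out to behave in three different ways.

| Language $L$ | $L$ is recognized | The shuffle of two copies of $L$ is recognized |
|---|---|---|
| $(ab)^*$ | yes | yes |
| $(abba)^*$ | yes | no |
| $(abab)^*$ | no | no |

The negative results follow from a single limitation (Theorem 4.2). Suppose that two words with the same letter frequencies, such as $ab$ and $ba$, occur alternately in a background of padding. Then no Transformer can always tell which of them came last. This holds at every depth and width and uses no complexity-theoretic assumption. It separates these Transformers from the programming language C-RASP, and it rules out counter resets.

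## 2 Related Work

Suzgun et al. (2019) used Shuffle-Dyck to study counting in LSTMs. Bhattamishra et al. (2020) gave the construction for Transformers. They also proved that one layer cannot recognize Reset-Dyck-1, and observed that two layers learn it on the tested lengths. Hahn (2020) showed that a single symbol has vanishing influence on the output of a Lipschitz Transformer. His argument excludes a constant margin even for Dyck-1, but says nothing about margins such as $n^{-2}$.

Exact descriptions are known for several idealized models. Masked hard attention gives the star-free languages (Yang, Chiang and Angluin, 2024), and one fixed-precision model gives the $\mathcal R$-trivial languages (Li and Cotterell, 2025). Yang and Chiang (2024) compile C-RASP, a language of nested prefix counts, into softmax Transformers. As in Chiang and Cholak (2022), they amplify small values by layer normalization with no regularizing constant. A Transformer model with rounding is equivalent to C-RASP (Yang, Cadilhac and Chiang, 2025).

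The closest work is that of Yang et al. (2026), who characterize the regular languages in C-RASP. Their procedure repeatedly finds bounded counters on each $\mathcal R$-class. Our condition is the analogue of allowing one round of this procedure per component, and it defines a strictly smaller class. Our lower bound borrows from lower bounds for C-RASP (Huang et al., 2025; Yang, Cadilhac and Chiang, 2025) the idea of choosing a prefix that freezes comparisons layer by layer. The comparisons there are linear in integer counts, whereas ours involve nested softmax averages.

Other lower bounds for deep softmax Transformers do not reach the languages considered here. Containment in $\mathsf{TC}^0$ (Merrill and Sabharwal, 2023) excludes no star-free language. Chen et al. (2025) treat composition problems with large communication cost. Dooley et al. (2026) and Pasten et al. (2026) need no margin, but obtain their hard languages by counting and diagonalization.

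## 3 Definitions

The input $w=s_1\cdots s_n$ is preceded by a start symbol $s_0$. We describe a Transformer $T$ as a finite list of *activations*, each of which assigns a real number $x_n$ to every position $n$. Each activation is one of the following:

1. a function of the symbol $s_n$;
2. a smooth ($C^\infty$) function $\mathbb R^k\to\mathbb R$ of earlier activations at the same position;
3. the ReLU of an earlier activation;
4. a masked attention output $\sum_{j\le n}e^{\langle q_n,k_j\rangle}v_j\big/\sum_{j\le n}e^{\langle q_n,k_j\rangle}$, where $v$ and the coordinates of $q$ and $k$ are earlier activations.

The output $T(w)$ is the last activation at the last position. By induction, every activation is bounded independently of the input.

This definition covers any number of layers and heads, residual connections, and ReLU, GELU or gated feed-forward blocks. It also covers layer normalization as it is implemented, with a constant $\varepsilon>0$ added to the variance. Our constructions use only affine maps in item 2, so they are ordinary ReLU Transformers without normalization. There are no positional encodings until Section 6.3.

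We say that $T$ *recognizes* $L$ if there is a $K$ such that $T(w)\ge(|w|+2)^{-K}$ for $w\in L$ and $T(w)\le-(|w|+2)^{-K}$ for $w\notin L$. Thus $O(\log n)$ bits of the output determine the answer. We call a positive quantity *inverse-polynomial* if it is at least $(n+2)^{-K}$ for some fixed $K$.

### 3.1 Formal Languages

**Shuffles.** For languages over disjoint alphabets, the shuffle $L_1\|\cdots\|L_k$ consists of the words whose projection onto the $i$-th alphabet lies in $L_i$ for every $i$. We write $L\|^k$ for the shuffle of $k$ disjoint copies of $L$. For a new letter $c$, the language $L\|c^*$ is $L$ with a blank symbol.

**Proportional words.** Let $\Psi(y)$ be the vector of letter counts of $y$. Two nonempty words are *proportional* if their vectors are positive multiples of each other.

**Piecewise stateless languages.** A *counter* is a map $h:\Sigma\to\mathbb Z$, extended additively to words. A DFA is *piecewise stateless* if every strongly connected component $C$ has a counter $h$ and an injective map $\pi:C\to\mathbb Z$ such that
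$$\pi(qa)=\pi(q)+h(a)\qquad\text{whenever } q,\,qa\in C .$$
A regular language is piecewise stateless if its minimal DFA is. This can be tested on a DFA in polynomial time, since the equations are linear and it suffices that each pair of states is separated by some solution.

Examples include all finite languages, all $\mathcal R$-trivial languages, and the bounded Dyck languages $\mathcal D_n=(a\mathcal D_{n-1}b)^*$. The language $(abba)^*$ is not piecewise stateless. Its cycle forces $2h(ab)=h(abba)=0$, although reading $ab$ changes the state.

## 4 Expressiveness Results

**Proposition 4.1.** *The language of any piecewise stateless DFA is recognized by a Transformer.*

*Proof.* Uniform attention computes $\operatorname{avg}(x)_n=\frac1{n+1}\sum_{j\le n}x_j$, and ReLU computes minima, maxima and absolute values. Let $h$ be a counter and put $H_n=h(s_1\cdots s_n)$. A head that gives score $\log\alpha$ to the start symbol and $0$ to all other symbols computes $1/(n+\alpha)$ and $H_n/(n+\alpha)$. This use of the start symbol follows Kazemnejad et al. (2023) and Hayakawa and Sato (2024).

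By partial fractions, $\rho(n)$ and $\rho(n)H_n$ are therefore activations whenever $\rho$ is a rational function that vanishes at infinity and has only simple poles, all at negative integers. This applies to
$$\eta_K(n)=\prod_{\alpha=2}^{K+1}\frac1{n+\alpha}\qquad\text{and to}\qquad\frac{\eta_K(n)}{n+1}.$$

*Signals.* A *signal* for a property $P$ of the prefix $s_1\cdots s_n$ is an activation that is $0$ when $P$ fails and inverse-polynomial when $P$ holds. For large $K$, its minimum with $\eta_K$ is exactly $\eta_K[P]$, where $[P]\in\{0,1\}$ is the truth value. Properties of the current symbol have signals. Negation is given by $\eta_K-\eta_K[P]$ and conjunction by a minimum. The property "$P$ held at some position before $n$" has the signal
$$\operatorname{avg}(\eta_K[P])-\min\big(\eta_K[P],\ \eta_K/(n+1)\big).$$

*Counting from a position.* Suppose that $P$ has a signal and holds at no more than one position of any word. We claim that for each integer $r$ there is a signal for
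$$P\text{ held at some }t<n,\text{ and }h(s_{t+1}\cdots s_n)=r. \tag{1}$$

Let $U\ge1$ bound all $|h(a)|$. Clipping both coordinates of $\eta_{K+1}(j)(1,H_j)$ to the interval $[-U\eta_K[P],\,U\eta_K[P]]$ produces the key $\eta_{K+1}(j)(1,H_j)[P]$. Use the query $(H_n-r,-1)/(n+1)$, and use the indicator of the start symbol as the value. If $P$ held at $t<n$, then all scores are zero except possibly the one at $t$, which is
$$\sigma=\eta_{K+1}(t)\,(H_n-H_t-r)/(n+1).$$

The head returns $1/(n+e^\sigma)$ if $t>0$, and $e^\sigma/(n+e^\sigma)$ if $t=0$. The score $\sigma$ is bounded. Hence the distance of this output from $1/(n+1)$ is zero if $H_n-H_t=r$ and inverse-polynomial otherwise. The minimum of this distance and the signal for "$P$ held before $n$" is a signal for (1) with $\ne$ in place of $=$. Boolean operations now give the claim.

*Following the run.* Call a transition a *bridge* if it changes the component. A run can take only finitely many sequences $\beta$ of bridges. Let $E_\beta$ say that the run has taken exactly the bridges $\beta$, the last of them at the current position. For empty $\beta$, let it say that $n=0$. We construct signals for the $E_\beta$ by induction on the length of $\beta$.

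Let $q_\beta$ be the state when $E_\beta$ holds, and let $C,\pi,h$ belong to its component. For a bridge $(q,a)$ out of $C$, let $X_{q,a}$ say that $s_n=a$, that $E_\beta$ held at some $t<n$, and that
$$\pi(q_\beta)+h(s_{t+1}\cdots s_n)=\pi(q)+h(a).$$
This has a signal by (1). If the run has taken $\beta$ and is still in $C$ after $s_{n-1}$, then $X_{q,a}$ holds exactly when the $n$-th transition is $(q,a)$, because $\pi$ is injective. So $E_{\beta(q,a)}$ says that $X_{q,a}$ holds now and that none of these properties $X$ held earlier.

The run has taken exactly $\beta$ and is in state $q\in C$ in two cases. In the first, $E_\beta$ holds now and $q=q_\beta$. In the second, $E_\beta$ held at some $t<n$, no $X$ has held so far, and $\pi(q_\beta)+h(s_{t+1}\cdots s_n)=\pi(q)$. Thus every state has a signal. We output the signal for acceptance minus the signal for rejection. ∎

The construction finds the current state, so it also solves the character prediction task of Bhattamishra et al. (2020).

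We now state the matching limitation. Say that $T$ *$K$-separates* two words if its outputs on them have opposite signs and $|T(w)|\ge(|w|+2)^{-K}$ for both.

**Theorem 4.2.** *Let $y_0,y_1$ be proportional words, let $c,z$ be nonempty words, and let $u$ be any word. For every Transformer $T$ and every $K$, there is a word*
$$w\in u\,(c^*\,cy_1\,c^*\,cy_0)^*\,c^*$$
*such that $T$ does not $K$-separate $w\,cy_1\,z$ from $w\,cy_1\,cy_0\,z$.*

The proof is in Appendices B and C. The idea is as follows. After a long stretch of padding, the vector at a position is almost determined by its symbol. An occurrence of $y_b$ near position $t$ therefore contributes two things to a later attention sum. The first depends only on $\Psi(y_b)$, so both words push the sum in the same direction, and after many pushes one more makes little difference. The second carries the order of the letters, but has size about $1/t$, so it is outweighed by earlier occurrences. The work lies in showing that no exact cancellation between layers can expose these small terms.

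## 5 Results on Counter Languages

Reset-Dyck-1 is the language of words $x\#v$ over $\{[,],\#\}$ in which $x$ is arbitrary and $v$ belongs to Dyck-1. The known limitation for one layer extends to every depth.

**Corollary 5.1.** *No Transformer recognizes Reset-Dyck-1.*

*Proof.* Apply Theorem 4.2 with $u$ empty, $c=z=[\,]$, $y_1=\#[$ and $y_0=[\#$. The first word ends in $\#[\,[\,]$ and is not in the language. The second ends in $\#[\,]$ and is in the language. ∎

Stateless counters also mark the exact boundary among groups. The *word problem* of a finitely generated group is the set of words in the generators and their inverses that represent the identity.

**Corollary 5.2.** *The word problem of a finitely generated group is recognized by a Transformer if and only if the group is free abelian.*

*Proof.* For $\mathbb Z^d$, we check by (1) that $d$ counters vanish. For the converse, let $u$ be empty and let $c=z=aa^{-1}$ for a generator $a$. If two generators $a,b$ do not commute, take $y_1=aba^{-1}b^{-1}$ and $y_0=bab^{-1}a^{-1}$. If some word $y_1$ has finite order $k>1$, take $y_0=y_1^{k-1}$. In both cases $y_1\ne1$ and $y_1y_0=1$ in the group, so Theorem 4.2 rules out recognition. A finitely generated torsion-free abelian group is free abelian. ∎

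## 6 Results on Regular Languages

**Theorem 6.1.** *Let $k\ge2$, and let $L_1,\dots,L_k$ be infinite regular languages over disjoint alphabets. Then $L_1\|\cdots\|L_k$ is recognized by a Transformer if and only if every $L_i$ is piecewise stateless. Moreover, for every regular language $L$ the following are equivalent:*

1. *$L$ is piecewise stateless;*
2. *$L\|^k$ is recognized for all $k$;*
3. *$L\|^2$ is recognized;*
4. *$L\|c^*$ is recognized.*

We first show that every other automaton contains the pattern of Theorem 4.2.

**Lemma 6.2.** *If a DFA is not piecewise stateless, then it has states $p\ne q$ and proportional words $y_0,y_1$ with $py_1=q$ and $qy_0=p$.*

*Proof.* Let $C$ be a component that violates the definition. Let $W\subseteq\mathbb Q^\Sigma$ be spanned by the letter counts of the closed walks in $C$. Fix a base state in $C$, and let $\pi(q)\in\mathbb Q^\Sigma/W$ be the class of the letter count of a walk from the base state to $q$. This is well defined, since two such walks can be closed by the same return path. Within $C$ we have $\pi(qa)=\pi(q)+\Psi(a)$.

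If $\pi$ were injective, we could compose it with a rational linear functional that is injective on $\pi(C)$ and clear denominators. This would contradict the choice of $C$. So there are $p\neq q$ and a walk $y$ from $p$ to $q$ with $\Psi(y)\in W$.

Write $[y]$ for the vector of edge counts of a walk. For some $k\ge2$, there is an integer combination $f$ of edge counts of closed walks whose letter count is $k\Psi(y)$. Let $x$ be a closed walk at $p$ that uses every edge of $C$. For large $M$, the vector
$$f-[y]+(k-1)M[x]$$
is positive on every edge of $C$. Its out-degree minus in-degree is $1$ at $q$, $-1$ at $p$, and $0$ elsewhere. By Euler's theorem, it is the edge count of a walk $y_0$ from $q$ to $p$. With $y_1=x^My$, we have $\Psi(y_0)=(k-1)\Psi(y_1)$. ∎

*Proof of Theorem 6.1.* Suppose that every $L_i$ is piecewise stateless. The shuffle is accepted by the product of the minimal DFAs, whose components are the products $C_1\times\cdots\times C_k$. On such a component, take $\pi=\sum_iM^i\pi_i$, and take $h(a)=M^ih_i(a)$ for $a$ in the $i$-th alphabet. For large $M$, the map $\pi$ is injective, and Proposition 4.1 applies. This direction does not need the languages to be infinite.

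Suppose instead that $L_1$ is not piecewise stateless, and apply Lemma 6.2 to its minimal DFA. Let $u_1$ lead from the initial state to $p$, and let $z_1$ be accepted from exactly one of $p,q$. By the pumping lemma, $L_2\|\cdots\|L_k$ contains a set $u_2c^*z_2$ with $c$ nonempty. Put $u=u_1u_2$ and $z=cz_1z_2$. For every $w$ as in Theorem 4.2, exactly one of $wcy_1z$ and $wcy_1cy_0z$ belongs to the shuffle. So the shuffle is not recognized.

The equivalences follow, because $c^*$ and all finite languages are piecewise stateless. ∎

### 6.1 Failure of Closure under Shuffle

Without interleaving, Transformers can do more than Theorem 6.1 suggests. A position can write a value that a later position cancels exactly, provided the distance between them is known in advance. Recall that a nonempty word is *primitive* if it is not a power of a shorter word.

**Proposition 6.3.** *For a nonempty word $v$, the language $v^*$ is recognized by a Transformer if and only if $v$ is primitive.*

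*Proof.* If $v=y^k$ with $k\ge2$, apply Theorem 4.2 with $u$ empty, $c=z=v$, $y_1=y$ and $y_0=y^{k-1}$.

Now let $v$ be primitive, of length $\ell$. Let $\mathbf v_j$ be the one-hot vector of its $j$-th letter, with indices modulo $\ell$, and let $\mathbf s_j$ be the one-hot vector of $s_j$. For a positive integer $M$, put $\rho(j)=1/(j+M)$ and
$$G_r(n)=\sum_{i=1}^{\ell}\rho(n+i)\,\mathbf v_{r+i},\qquad Z_n=G_0(0)+\sum_{j=1}^n\big(\rho(j+\ell)-\rho(j)\big)\,\mathbf s_j .$$
The coordinates of $G_r(n)/(n+1)$ are activations by partial fractions. Those of $Z_n/(n+1)$ are obtained by averaging, with the start symbol supplying $G_0(0)$. So $\Delta_r(n)=\|Z_n-G_r(n)\|_1/(n+1)$ is an activation.

The cyclic shifts of $v$ are distinct. Hence, for $r\not\equiv r'$, the difference $G_r(n)-G_{r'}(n)$ is a fixed nonzero rational function of $n+M$. Choose $M$ so large that the norms of all these differences are inverse-polynomial for $n\ge0$. We also have
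$$G_r(n)-G_{r-1}(n-1)=\big(\rho(n+\ell)-\rho(n)\big)\mathbf v_r. \tag{2}$$
Thus $Z_n=G_n(n)$ on every prefix of $vvv\cdots$.

Let $x_n$ be the minimum of $[n\ge1]$ and of the numbers $\Delta_r(n)+\|\mathbf s_n-\mathbf v_r\|_1$ over all $r$. It vanishes on prefixes of $vvv\cdots$. Suppose that $n$ is the first position with a wrong letter. If $\mathbf s_n=\mathbf v_r$, then $r\not\equiv n$, and (2) gives
$$Z_n-G_r(n)=G_{n-1}(n-1)-G_{r-1}(n-1).$$
So $x_n$ is inverse-polynomial. It follows that $\operatorname{avg}(x)+\Delta_0$ is a signal for the complement of $v^*$. ∎

Together with Theorem 6.1, this proves the table in Section 1 and gives the following.

**Corollary 6.4.** *The languages recognized by Transformers are closed neither under shuffle over disjoint alphabets nor under adding a blank symbol. The language $(abba)^*$ is recognized, while $(abba)^*\|^2$ and $(abba)^*\|c^*$ are not.*

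### 6.2 Role of Layer Normalization

Let $H_n$ be the number of $a$'s minus the number of $b$'s in $s_1\cdots s_n$. Put
$$g_n=[s_n=a,\ H_n=1]-[s_n=b,\ H_n=-1],\qquad d_n=\sum_{j\le n}g_j .$$
The projection of a word onto $\{a,b\}$ lies in $(abba)^*$ exactly when
$$|H_j|\le1\ \text{ and }\ d_j\in\{0,1\}\ \text{ for all }j\le n,\qquad H_n=d_n=0. \tag{3}$$
Indeed, the conditions on $H$ cut the projection into pieces $ab$ and $ba$. The conditions on $d$ make these pieces alternate, starting with $ab$ and ending with $ba$.

Condition (3) uses only nested prefix counts and comparisons, so it is a C-RASP program. By Theorem 5.7 of Yang and Chiang (2024), every such program is simulated, with outputs $\pm1$, by a masked softmax Transformer whose layer normalization has $\varepsilon=0$. Thus $(abba)^*\|^2$ is recognized with constant margin when $\varepsilon=0$. By Corollary 6.4, it is not recognized with any inverse-polynomial margin when $\varepsilon>0$, whatever the depth and the weights.

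### 6.3 Influence of Positional Encodings

A *positional encoding* is a sequence of vectors $\mathbf p_n$, independent of the input, whose coordinates are added to the list of activations. Positions might seem useless for a language with a blank symbol. This is true of periodic encodings, such as the encoding $\cos(n\pi)$ of Bhattamishra et al. (2020), but it is false in general.

**Proposition 6.5.** *(a) If $L$ is regular and $L\|c^*$ is recognized with a periodic encoding, then $L$ is piecewise stateless. (b) With a suitable bounded encoding, $(abba)^*\|c^*$ and every $(abba)^*\|^k$ are recognized.*

*Proof.* (a) A Transformer with an encoding of period $P$ acts as a Transformer without encodings on letters labelled by their positions modulo $P$. Apply the substitution $a\mapsto ac^{P-1}$ to every letter of the words $u,c,y_0,y_1,z$ in the proof of Theorem 6.1. Each image then receives the same labels wherever it occurs, and the labelled images of $y_0,y_1$ are proportional. Theorem 4.2 applies as before.

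(b) It suffices to find a signal for (3). The conditions on $H$ have signals by Section 4. So do the properties $g_n=\pm1$, say with exponent $K\ge1$. It remains to track $d_n$.

Let *stage* $m\ge0$ consist of the positions $2^m\le n<2^{m+1}$, and write $m(j)$ for the stage of $j$. Put $A=4^{K+1}$ and $\omega_m=A^{-m-1}$, so that $\omega_m\le(n+2)^{-K}$ in stage $m$. Every quantity below that depends only on $n$ is bounded and is supplied by the encoding, with value $0$ at $n=0$.

Taking minima with $\omega_m$ and averaging gives $X_n/(n+1)$, where
$$X_n=\sum_{1\le j\le n}\omega_{m(j)}g_j=\sum_{i<m}(\omega_i-\omega_{i+1})\delta_i+\omega_md_n. \tag{4}$$
Here $m=m(n)$, and $\delta_i$ is the value of $d$ at the end of stage $i$. Call $n$ *clean* if $d_j\in\{0,1\}$ for all $j<n$. In that case $-1\le d_n\le2$.

Assign to the $2^m$ positions of stage $m$ the $2^m$ guesses $\gamma\in\{0,1\}^m$ for $(\delta_0,\dots,\delta_{m-1})$. Put
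$$\hat X_n=\sum_{i<m}(\omega_i-\omega_{i+1})\gamma_i,\qquad b_n=\frac{\operatorname{ReLU}(3\omega_m-|X_n-\hat X_n|)}{n+1}.$$
Let $n$ be clean. If its guess is right, then $b_n\ge\omega_m/(n+1)\ge\omega_m^2$. If the guess is first wrong at index $i$, then $|X_n-\hat X_n|\ge\omega_i-2\omega_{i+1}-\omega_m\ge3\omega_m$, so $b_n=0$.

For $m\ge1$ we have $\omega_{m-1}^4\le\omega_m^2$. So at clean positions the correction
$$\kappa_n=\min\big(b_n,\ (\omega_{m-1}^4-\omega_m^4)\gamma_{m-1}\big)$$
equals $(\omega_{m-1}^4-\omega_m^4)\delta_{m-1}$ for the one right guess of the stage, and equals $0$ otherwise. Put $\kappa_1=0$ and $Y_n=\sum_{1\le j\le n}(\omega_{m(j)}^4g_j-\kappa_j)$. Identity (4), with $\omega^4$ in place of $\omega$, shows that at clean positions
$$Y_n=\omega_m^4d_n+\beta(\omega_{m-1}^4-\omega_m^4)\qquad\text{for some }\beta\in\{0,1\}.$$

These eight possible values are at least $\omega_m^4$ apart. Hence, at clean positions, the activation
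$$\Delta_r=\min_{\beta\in\{0,1\}}\big|Y_n-\omega_m^4r-\beta(\omega_{m-1}^4-\omega_m^4)\big|\big/(n+1)\qquad(r=0,1)$$
is zero if $d_n=r$ and inverse-polynomial otherwise. Set both to $0$ at $n=0$. The first position with $d_j\notin\{0,1\}$ is clean. So $\operatorname{avg}(\min(\Delta_0,\Delta_1))+\Delta_0$ is a signal for the failure of the conditions on $d$. ∎

## 7 Discussion

We showed that the ease with which Transformers handle Shuffle-Dyck reflects a special property of Dyck-1. Among regular languages, a task survives interleaving exactly when it is built from stateless counters. Other tasks may be solvable in isolation, by mechanisms that rely on the distances between symbols, and then fail when a second task or a blank is inserted.

Our lower bound assumes an inverse-polynomial margin. It uses compactness and gives no estimate of the length at which a given model fails, so it does not conflict with good accuracy on inputs of moderate length. We do not know whether Theorem 6.1 holds with no margin assumption, or with the standard sinusoidal encodings. Proposition 6.3 also shows that the class of all recognized regular languages is larger than the piecewise stateless class, and we leave its exact description open.

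## A Roadmap

The appendices prove Theorem 4.2. Appendix B introduces an algebra of functions of the times at which $y_0$ and $y_1$ occur, and shows that the sign of any such function can be frozen. Appendix C approximates the activations by these functions and freezes their signs one at a time. Throughout, we fix an integer $K\ge1$, a vector $\psi$, and numbers $r_0,r_1>0$ with $\Psi(y_b)=r_b\psi$.

## B Functions of Configurations

A *configuration* $\xi$ consists of *marks* $(\lambda_1,b_1),\dots,(\lambda_m,b_m)$ and a *current time* $\lambda$. Here $m\ge0$, $b_i\in\{0,1\}$, and $1\le\lambda_1\le\dots\le\lambda_m\le\lambda$ are real numbers.

A configuration has *size at most $R$* if $m\le R$ and $\lambda\le R$. It is *alternating* if $b_i\equiv i\pmod 2$ for all $i$, and *even* if it is alternating and $m$ is even. The product $\xi\zeta$ is formed by multiplying all times of $\zeta$ by the current time of $\xi$, and placing the marks of $\xi$ in front.

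Let $\xi|_s$ have current time $s$ and the marks of $\xi$ with $\lambda_i<s$. Let $\xi^i$ have current time $\lambda_i$ and the first $i-1$ marks of $\xi$. For a real function $g$ of configurations, define
$$\nu(\xi)=\sum_ir_{b_i},\qquad Jg(\xi)=\int_1^\lambda g(\xi|_s)\frac{ds}s,\qquad S_bg(\xi)=\sum_{i:\,b_i=b}\frac{g(\xi^i)}{\lambda_i}.$$
Let $\mathcal A$ be the smallest real algebra of functions that contains $1$, $1/\lambda$ and $\nu$ and is closed under $J$, $S_0$ and $S_1$. We need three facts about it.

**(A1)** For fixed $b_1,\dots,b_m$, each $g\in\mathcal A$ is a polynomial in the reciprocals and logarithms of $\lambda_1,\dots,\lambda_m,\lambda$. This follows by induction, since $s^{-a-1}\log^js$ has an antiderivative in $\mathbb R[1/s,\log s]$ for $a,j\ge0$. In particular, $g$ is continuous in the times and bounded on the compact set of configurations of size at most $R$.

**(A2)** Let $D=\partial/\partial\lambda$. Let $E_bg$ be the value of $g$ after a mark of type $b$ is added at the current time. Then $D\mathcal A\subseteq\lambda^{-1}\mathcal A$ and $E_b\mathcal A\subseteq\mathcal A$. Indeed, $D$ is a derivation with
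$$D\lambda^{-1}=-\lambda^{-2},\qquad D\nu=DS_bg=0,\qquad DJg=g/\lambda.$$
The map $E_b$ is an algebra homomorphism that fixes $1/\lambda$ and every $Jg$. It adds $r_b$ to $\nu$, and it adds $[b=b']\,g/\lambda$ to $S_{b'}g$.

**(A3)** Let $\mathcal A_0=\{g\in\mathcal A:Dg=0\}$. Then $\mathcal A=\mathcal A_0[1/\lambda,\log\lambda]$. The right side lies in $\mathcal A$ because $\log\lambda=J1$, and it contains $\nu$ and every $S_bg$. It remains to check that it is closed under $J$. Let $g\in\mathcal A_0$ and $\phi\in\mathbb R[1/\lambda,\log\lambda]$, and choose $\Phi$ in the latter ring with $D\Phi=\phi/\lambda$. Then $J(g\phi)-g\Phi\in\mathcal A_0$.

The first lemma is a form of the Euler–Maclaurin formula.

**Lemma B.1.** *For $g_*,g_0,g_1\in\mathcal A$, there are $F_0,\dots,F_K\in\mathcal A$ with the following property. Let $\xi$ have size at most $R$, current time $n/N$, and marks at distinct times $j/N$ with integers $N\le j<n$. Put $g_{(j)}=g_b$ if there is a mark of type $b$ at $j/N$, and $g_{(j)}=g_*$ otherwise. Then*
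$$\sum_{j=N}^{n-1}\frac{g_{(j)}(\xi|_{j/N})}{j}=\sum_{k=0}^KN^{-k}F_k(\xi)+O_R(N^{-K}).$$

*Proof.* Put $\delta=1/N$. Write $x/(e^x-1)=\sum_k\beta_kx^k$, and let $Q=\sum_{k\le K}\beta_k\delta^kD^kJg_*$. By Taylor's theorem, advancing the current time by $\delta$ without adding a mark changes $Q$ by
$$\delta DJg_*+O(\delta^{K+2})=\delta g_*/\lambda+O(\delta^{K+2}).$$
At $\lambda=j/N$, this is the required summand for a step without a mark.

Adding a mark of type $b$ and then advancing the time changes $Q$ by $(E_b-1)Q+\delta E_bg_*/\lambda+O(\delta^{K+2})$. Up to this error, the change falls short of the required $\delta g_b/\lambda$ by $e_b/\lambda$, where
$$e_b=\delta g_b-\delta E_bg_*-\lambda(E_b-1)Q .$$
We have $(E_b-1)Jg_*=0$, and $D^kJg_*\in\lambda^{-1}\mathcal A$ for $k\ge1$. So by (A2), $e_b$ is a polynomial in $\delta$ of degree at most $K$ with coefficients in $\mathcal A$.

Thus $Q+S_0e_0+S_1e_1$ has the required increment at each of the at most $RN$ steps, up to $O(\delta^{K+2})$. Subtracting its value at time $1$ with no marks proves the lemma. ∎

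**Lemma B.2.** *Let $F\in\mathcal A$ be nonzero on some alternating configuration, and let $R\ge1$. There is an even configuration $\xi$, with $1<\lambda_1<\dots<\lambda_m<\lambda$, such that $F(\xi\zeta)$ has the same nonzero sign for all alternating $\zeta$ of size at most $R$.*

*Proof.* *Removing the decay.* By (A3), we can write $F=\sum_a\lambda^{-a}F_a$ with $F_a\in\mathcal A_0[\log\lambda]$. Let $a_0$ be least such that $F_{a_0}$ is nonzero on some alternating configuration. Then
$$G=\sum_{a\ge a_0}\lambda^{a_0-a}F_a$$
lies in $\mathcal A$ and has the same sign as $F$ on alternating configurations. Fix an alternating list of *old* marks for which $F_{a_0}$ is a nonzero polynomial in $\log\lambda$. With only these marks, $G$ does not tend to $0$ as $\lambda\to\infty$.

*Adding distant marks.* For large $\tau$, continue the alternation with *new* marks at times $e^{\tau\theta_i}$, and let the current time be $e^{\tau\theta}$, where $1\le\theta_1\le\theta_2\le\dots\le\theta$. Let $f(s)$ be the sum of the weights $r_b$ of the new marks with $\theta_i\le s$.

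Let $\mathcal P$ be the smallest algebra of expressions $P[f](\theta)$ that contains $1$ and $f(\theta)$ and is closed under $\int_1^\theta$. We claim that every $g\in\mathcal A$ has a finite expansion
$$g=\sum_{j\ge0}\tau^jP_j[f](\theta)+O(\tau^Ce^{-\tau}),\qquad P_j\in\mathcal P. \tag{5}$$
Here $C$ and the $P_j$ depend only on $g$ and the old marks. The error is uniform when $\theta$ and the number of new marks are bounded.

The claim holds for $1/\lambda\le e^{-\tau}$, and for $\nu$, which is a constant plus $f(\theta)$. It is preserved by sums and products. In $S_bg$, the old marks contribute a constant, and each new mark contributes $O(\tau^Ce^{-\tau})$ for a suitable $C$. In $Jg$, the integral up to time $e^\tau$ is, by (A1), a polynomial in $\tau$ up to such an error. The rest of the integral is $\tau\int_1^\theta$ applied to the expansion of $g$. This proves (5).

*Choosing the marks.* Apply (5) to $G$, and split each $P_j$ into parts $P_{j,d}$ that are homogeneous of degree $d$ in $f$. Call $(j,d)$ *active* if $P_{j,d}[f](\theta)\neq0$ for some $\theta\ge1$ and some nondecreasing $f\ge0$ on $[1,\theta]$. Taking no new marks shows that some pair is active, since $G$ does not tend to $0$. Let $(j,d)$ be the lexicographically largest active pair, with witnesses $f^*$ and $\theta^*$.

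Let $M$ be large, let $r=\max(r_0,r_1)$, and let $W_i$ be the total weight of the first $i$ new marks. For every $i$ with $W_i\le Mf^*(\theta^*)$, place the $i$-th new mark at $\theta_i=\inf\{s:Mf^*(s)\ge W_i\}$. If necessary, add one more mark at $\theta^*$ to make the total number of marks even. Let $\xi$ have these old and new marks and current time $e^{\tau\theta^*}$.

Let $\zeta$ be alternating of size at most $R$, and let $f,\theta$ describe $\xi\zeta$. Then:

- $0\le\theta-\theta^*\le(\log R)/\tau$;
- $|f-Mf^*|\le r$ at all but finitely many points of $[1,\theta^*)$;
- $|f-Mf^*(\theta^*)|\le(R+2)r$ on $[\theta^*,\theta]$.

By induction on expressions, $P[f/M](\theta)=P[f^*](\theta^*)+O(1/M+1/\tau)$ for each $P\in\mathcal P$. Inactive parts vanish on $f$. Therefore
$$\tau^{-j}M^{-d}G(\xi\zeta)=P_{j,d}[f^*](\theta^*)+O(1/M)+O_M(1/\tau),$$
uniformly in $\zeta$. Choosing first $M$ and then $\tau$ large makes the sign nonzero and independent of $\zeta$. By (A1) and compactness, this remains true after a small perturbation of $\xi$ that makes its times distinct and greater than $1$. ∎

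## C Proof of Theorem 4.2

A *block* is either the *plain* block $c$ or one of the *marked* blocks $cy_1,cy_0$. In all words below, the marked blocks alternate, starting with $cy_1$.

A *window of size $R$* is a family of words $w_N=uB_1\cdots B_{N-1}$, indexed by an infinite set of integers $N$. The $B_j$ are blocks, which may depend on $N$. The number of marked blocks in $w_N$ must be even and bounded independently of $N$.

A *site of type $e$* in this window is a factored word
$$w_NB_N\cdots B_{n-1}\,e,\qquad N\le n\le RN,$$
in which at most $R$ of the added blocks are marked and $e$ is a nonempty prefix of $cy_0$, $cy_1$ or $z$. Its configuration has current time $n/N$ and a mark $(j/N,b)$ for each added block $B_j=cy_b$. This configuration is alternating and has size at most $R$.

The value of an activation at a site is its value at the last position. By masking, its value at any position after $w_N$ is also its value at some site. Constants in $O(\cdot)$ may depend on $T$, $K$ and the window, but not on $N$ or the site. We write $\approx$ for equality up to $O(N^{-K})$.

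**Lemma C.1.** *For each activation $x$, there is a function $\bar x:\Sigma\to\mathbb R$, independent of the window, such that $x_j=\bar x(s_j)+O(j^{-1/2})$ at every position $j\ge1$ of every site.*

*Proof.* The claim holds for functions of the symbol. It is preserved by smooth maps and ReLU, which are Lipschitz on bounded sets. Let $p_a$ be the frequency of the letter $a$ in $c$. Then $a$ occurs $jp_a+O(1)$ times among the first $j$ letters. Since $\frac1j\sum_{1\le i\le j}i^{-1/2}=O(j^{-1/2})$, we have
$$\frac1j\sum_{i\le j}e^{\langle q_j,k_i\rangle}v_i=\sum_ap_a\,e^{\langle\bar q(s_j),\bar k(a)\rangle}\,\bar v(a)+O(j^{-1/2}).$$
The same holds with $v=1$, in which case the left side and the main term are bounded away from zero. Dividing proves the claim for attention. ∎

Let $V\subset\mathcal A$ be a finite-dimensional space with any norm. A quantity defined on the sites of a window is *$V$-tame* if, on the sites of each type, it is
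$$\approx\kappa+\lambda^{-1}G_N(\xi),\qquad G_N\in V,\quad\|G_N\|=O(N^{-1/2}).$$
Here $\xi$ is the configuration of the site, $\kappa$ depends only on the type, and $G_N$ depends only on $N$ and the type. For an activation $x$, Lemma C.1 forces $\kappa=\bar x(a)$, where $a$ is the last letter of the type.

An activation $x$ is *settled for type $e$* if either $x\ge-O(N^{-K})$ on all sites of type $e$, or $x\le O(N^{-K})$ on all of them. It is *settled* if it is settled for every type.

**Lemma C.2.** *For each activation $x$, there is a finite-dimensional space $V\subset\mathcal A$ such that $x$ is $V$-tame in every window, of any size, in which all earlier activations are settled.*

*Proof.* We use induction along the list of activations. Each step enlarges $V$ in a way that does not depend on the window. Functions of the symbol are tame with $G_N=0$.

*ReLU.* If $x$ is settled and tame, then on each type either $\operatorname{ReLU}(x)\approx x$ or $\operatorname{ReLU}(x)\approx0$.

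*Smooth maps.* Expand the map around the constants $\kappa$ of its arguments, to degree $2K-1$. The remainder is $O(N^{-K})$. Each nonconstant term is a multiple of a product of at most $2K-1$ factors $\lambda^{-1}G_N$. It is therefore $\lambda^{-1}$ times an element of norm $O(N^{-1/2})$ in a fixed finite-dimensional subspace of $\mathcal A$. This also covers products of tame quantities, and quotients whose denominator has $\kappa\ne0$.

*Averages.* Let $x$ be a smooth function of earlier activations, so that it is tame and satisfies Lemma C.1. We show that $\frac1n\sum_ix_i$ is tame, where $i$ ranges over all positions of the site and $n$ is as in the definition of a site.

Extend $\bar x$ additively to words. Since $y_0$ and $y_1$ are proportional, there is one constant $\mu$ with $\bar x(y_b)=\mu r_b$ for both $b$. This is the only place where proportionality is used. It gives
$$\sum_{i\ge1}\bar x(s_i)=n\,\bar x(c)+\mu\,\nu(\xi)+\alpha_N,$$
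where $\alpha_N=O(1)$ depends only on $N$ and the type.

It remains to add $x_0$ and the deviations $x_i-\bar x(s_i)$. We split these into three parts.

- The start symbol and $w_N$ contribute a number $\alpha'_N$, which is $O(N^{1/2})$ by Lemma C.1.
- Each added block $B_j$ contributes $\approx(N/j)\,G_{N,B_j}(\xi|_{j/N})$. Here $G_{N,B}$ is the sum of the functions $G_N$ of $x$ over the nonempty prefixes of $B$.
- The last factor $e$ contributes $\approx\lambda^{-1}G_{N,e}(\xi)$.

Dividing by $n=N\lambda$, we obtain
$$\frac1n\sum_ix_i\approx\bar x(c)+\frac1\lambda\left[\frac{\mu\nu(\xi)+\alpha_N+\alpha'_N+\lambda^{-1}G_{N,e}(\xi)}N+\sum_{j=N}^{n-1}\frac{G_{N,B_j}(\xi|_{j/N})}j\right].$$
The last sum is linear in the triple $(G_{N,c},G_{N,cy_0},G_{N,cy_1})\in V^3$. Apply Lemma B.1 to a basis of $V^3$. It shows that the bracket is $\approx$ an element of norm $O(N^{-1/2})$ in a fixed finite-dimensional subspace of $\mathcal A$.

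*Attention.* On a type with last letter $a$, the query is $\bar q(a)+\delta$, where the coordinates of $\delta$ are tame and $O(N^{-1/2})$. The keys and values are bounded, and there are $O(n)$ positions. Expanding $e^{\langle\delta,k_i\rangle}$ in multi-index notation gives
$$\frac1n\sum_ie^{\langle\bar q(a)+\delta,\,k_i\rangle}v_i\approx\sum_{|\gamma|<2K}\frac{\delta^\gamma}{\gamma!}\cdot\frac1n\sum_ie^{\langle\bar q(a),k_i\rangle}k_i^\gamma v_i .$$
The right side is tame by the two previous steps. The same holds with $v=1$, where the constant $\kappa$ is positive. So the quotient is tame. ∎

**Lemma C.3.** *For every $R$, there is a window of size $R$ in which all activations are settled.*

*Proof.* Order the finitely many pairs $(x,e)$ of an activation and a type, following the order of the activations. We show by induction that every initial segment of pairs can be settled in some window of each size. For the empty segment, take $w_N=uc^{N-1}$.

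Let $(x,e)$ be the next pair, let $R$ be given, and take $V$ from Lemma C.2. Let $W$ be the space of restrictions of $\mathbb R+\lambda^{-1}V$ to alternating configurations, with any norm. For each unit vector of $W$, Lemma B.2 provides a configuration $\xi$. By (A1), the same $\xi$ works for all nearby unit vectors. The unit sphere is compact, so a finite set $\Xi$ of configurations suffices for all unit vectors. Choose $R'$ such that $R'\ge R(\lambda+1)$ and $R'\ge m+R$ for each member of $\Xi$, where $\lambda$ is its current time and $m$ its number of marks.

By induction, there is a window $(w_N)$ of size $R'$ in which the earlier pairs are settled. By Lemma C.2, on its sites of type $e$ we have $x\approx\rho_NF_N$, where $\rho_N\ge0$ and $F_N$ is a unit vector of $W$. Pass to a subsequence on which $F_N\to F$, and choose $\xi\in\Xi$ for $F$. Suppose that $F(\xi\zeta)>0$ for all alternating $\zeta$ of size at most $R$. The negative case is symmetric.

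Let $\xi$ have marks at times $\lambda_i$ and current time $\lambda$, and put $N'=\lceil\lambda N\rceil$. Extend $w_N$ by blocks $B_N,\dots,B_{N'-1}$, marking those with indices $\lceil\lambda_iN\rceil$. For large $N$, these indices are distinct and smaller than $N'$. Since $\xi$ is even, the extended words form a window of size $R$, indexed by $N'$.

By the choice of $R'$, every site of the new window is a site of the old one. As $N'/N$ is bounded, the earlier pairs remain settled. A new site with configuration $\zeta$ has configuration $\xi_N\zeta$ in the old window, where $\xi_N\to\xi$. By (A1), $F_N(\xi_N\zeta)\to F(\xi\zeta)$ uniformly in $\zeta$. So for large $N$ we have $F_N(\xi_N\zeta)>0$ for all $\zeta$. Hence $x\ge-O(N'^{-K})$ on all new sites of type $e$. ∎

*Proof of Theorem 4.2.* We may assume that $K$ is a positive integer. Apply Lemma C.3 with $R=2$ and with $K+1$ in place of $K$. Each $w_N$ lies in $u(c^*cy_1c^*cy_0)^*c^*$. For $N\ge2$, the words $w_Ncy_1z$ and $w_Ncy_1cy_0z$ are sites of type $z$, and their lengths are $O(N)$.

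The output activation is settled. So the two outputs are either both at least $-O(N^{-K-1})$ or both at most $O(N^{-K-1})$. For large $N$, the Transformer therefore does not $K$-separate the two words. ∎
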